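# Locating changes of a scaling exponent by lack of fit: a sharp threshold and the role of the number of scales

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bardet and Kammoun estimate the instants at which the long-memory or self-similarity parameter of a Gaussian series changes by minimizing the residuals of wavelet log-log regressions. They noticed that large changes seem harder to locate than small ones. We determine what their estimator does. With $N$ observations, scales of order $a_N$ and a jump $\Delta$ of the exponent, there is a sharp threshold at $a_N^{1+2\Delta}\asymp N$. Below it, the exact rate is the square root of the announced one, and the limit is not Gaussian. At the threshold, the estimator of a single change is inconsistent. Above it, the outcome depends on the number of scales. With five or more, the limit is a diffuse random variable. With three, over a range of jumps, it mixes an arcsine law and a point mass. With exactly four, the estimator is consistent again, however large the jump. We also give a modified contrast which attains the announced rate.

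*Keywords:* Change points; Long memory; Fractional Brownian motion; Wavelet regression; Recurrence; Arcsine law.

## 1 Introduction

The heart rate of a marathon runner may change in level or variance while the scaling of its fluctuations stays the same. To isolate changes of the scaling exponent, Bardet and Kammoun [2, 3] cut the series into the pieces that look most like power laws. On each candidate segment, the log wavelet variance is regressed on the logarithms of $\ell$ scales, and the total of the squared residuals is minimized. A segment mixing two exponents is penalized because its log-log plot is convex.

Their study leaves a puzzle. Their error bound deteriorates as the jump grows. For fractional Brownian motion (FBM) it gives nothing once the Hurst parameters differ by $1/2$, and a simulation with a larger jump shows no convergence. We ask what the estimator converges to when the change is large.

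Let $n\asymp N/a_N$, and let $\Lambda\asymp a_N^\Delta$ be the ratio of the wavelet variances on the two sides of a change. A cut misplaced inside the weaker zone bends the plot of the stronger zone by about $1/\Lambda$, against a noise of order $n^{-1/2}$. There are three regimes, governed by $\theta_N=\sqrt n/\Lambda$.

1. If $\theta_N\to\infty$, the exact rate is $\theta_N$, and not $\theta_N^2$ as announced in [2, 3]. With several changes, only jumps between adjacent zones matter (Theorem 2.1).
2. If $\theta_N$ has a positive finite limit, the estimator is inconsistent (Theorem 2.3).
3. If $\theta_N\to0$, it is consistent for $\ell=4$. It is inconsistent for $\ell\ge5$, and for $\ell=3$ when $\Lambda=O(n^\gamma)$ with $\gamma<1$ (Theorem 2.3).

The last phenomenon comes from recurrence. A cut just inside the stronger zone gives the weak segment a short stretch of strong data, which dominates it. As this stretch shrinks, the residual follows a Brownian path of dimension $\ell-2$. In dimension two, this path comes arbitrarily close to zero, and no other cut does as well. In higher dimensions it escapes. In dimension one it competes with exact zeros elsewhere.

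Other methods have been analysed for related problems. Lavielle and Ludeña [8] obtain the rate $N$ in parametric models. For semi-parametric long-memory linear processes, Bardet and Guenaizi [1] prove an error bound $O_P(n^{-1/2})$ for a local Whittle contrast using $n$ frequencies. Tests are studied in [6, 7]. The closest precedent we know is due to Hall, Han and Boldea [5], who show that minimizing a GMM criterion gives inconsistent break dates in linear models with endogenous regressors. There, too, a lack-of-fit criterion is driven by noise. The convexity idea used below comes from [2]. To our knowledge, the limit laws and the dependence on $\ell$ are new.

Section 2 states the results, Section 3 applies them to long memory and FBM, and Section 4 contains the proofs.

## 2 Main results

### 2.1 Notations and assumptions

Fix integers $0<r_1<\dots<r_\ell$, with $\ell\ge3$ and least common multiple $\bar r$. Let $a=a_N\to\infty$ be integers such that $n=\lfloor N/(\bar ra)\rfloor\to\infty$. Divide the sample into $n$ blocks of length $\bar ra$. Given $0=\tau_0<\dots<\tau_{m+1}=1$, put
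$$k_j^*=\lfloor n\tau_j\rfloor,\qquad I_j=(k_j^*,k_{j+1}^*],\qquad T_j=\tau_{j+1}-\tau_j .$$
We call the sets of blocks $I_j$ *zones*.

**Assumption X.** On the zones, $X$ is given by independent centred Gaussian series, each stationary or with stationary increments. The $j$th has (generalized) spectral density $|\omega|^{-\alpha_j}f_j(\omega)$ on $[-\pi,\pi]$, where $0<\alpha_j<3$, $\alpha_j\ne\alpha_{j-1}$ and $f_j(0)>0$. For some $s\in(0,2]$, we have $|f_j(\omega)-f_j(0)|\le C|\omega|^s$ and $a^{1+2s}/N\to\infty$.

**Assumption W.** The wavelet $\psi\neq0$ is supported in $[0,1]$ and is $C^1$ on $\mathbb R$, with $\psi'$ absolutely continuous and $\psi''$ of bounded variation. For all large integers $L$, $\sum_p\psi(p/L)=\sum_pp\,\psi(p/L)=0$.

An example, which also satisfies Assumptions $W_1$ and $W_2$ of [2], is $\cos2\pi t-\cos4\pi t$ on $[0,1]$.

Set $e(L,b)=L^{-1/2}\sum_p\psi((p-b)/L)X_p$. Let $E_t\in\mathbb R^\ell$ have as $i$th coordinate the mean of $e^2(r_ia,b)$ over the shifts $b\in r_ia\mathbb Z$ whose window lies in block $t$. Products, powers and logarithms of vectors are taken coordinatewise, and $r=(r_i)$.

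Let $\Pi$ be the orthogonal projection onto $\{\mathbf 1,\log r\}^\perp$, a space of dimension $\ell-2$. The regression residual and the contrast of [2] are
$$R(k,k')=\Pi\log\sum_{k<t\le k'}E_t,\qquad G_N(k)=\sum_{j=0}^m|R(k_j,k_{j+1})|^2,$$
with $k_0=0$ and $k_{m+1}=n$. Fix $0<\varepsilon<\min_j T_j$. Let $\hat k$ minimize $G_N$ over the integer partitions with all $k_{j+1}-k_j\ge\varepsilon n$, and put $\hat\tau=\hat k/n$.

The strength of a zone, and the ratios of strengths, are
$$M_j=a^{\alpha_j}f_j(0)\int|\hat\psi(\omega)|^2|\omega|^{-\alpha_j}d\omega,\qquad \lambda_j=\frac{M_j}{M_{j-1}},\qquad\Lambda_j=\max(\lambda_j,\lambda_j^{-1}).$$
For $t\in I_j$, write $E_t=M_jr^{\alpha_j}(\mathbf 1+\xi_t)$. Let $\Gamma_j$ be the limiting long-run covariance of these $\xi_t$, which is positive definite by Lemma 4.2. Finally, put $u_\delta=\Pi r^\delta$.

When $m=1$, we assume $\Delta=\alpha_1-\alpha_0>0$, reversing time if necessary. We then write $\tau,k^*,\Lambda$ without index, and set $\theta_N=\sqrt n/\Lambda$.

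### 2.2 Change instants below the threshold

The two sides of a change require different normalizations. Define
$$x_j(k)=\frac{\lambda_j(k_j-k_j^*)^+-\lambda_j^{-1}(k_j-k_j^*)^-}{\sqrt n}.$$
Let $Y_j\sim\mathcal N(0,T_j\Gamma_j)$ be independent. For $x\in\mathbb R^m$ put
$$Z_j(x)=T_j^{-1}\big(Y_j+x_j^-\,r^{\alpha_{j-1}-\alpha_j}+x_{j+1}^+\,r^{\alpha_{j+1}-\alpha_j}\big),\qquad Q(x)=\sum_{j=0}^m|\Pi Z_j(x)|^2,$$
omitting the terms in $x_0$ and $x_{m+1}$.

**Theorem 2.1.** *If $\max_j\Lambda_j=o(\sqrt n)$, then $x(\hat k)=O_P(1)$. In particular, $\hat\tau_j-\tau_j=O_P(\Lambda_j/\sqrt n)$.*

*Suppose also that $m=1$, or that $\ell\ge4$ and $\alpha_{j-1}\ne\alpha_{j+1}$ for $0<j<m$. Then $x(\hat k)$ converges in law to the almost surely unique minimizer $\hat x$ of $Q$. Each $\hat x_j$ takes both signs with positive probability.*

For $m=1$, introduce the independent centred Gaussian variables
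$$U_0=-\frac{\langle Y_0,u_\Delta\rangle}{T_0|u_\Delta|},\qquad U_1=-\frac{\langle Y_1,u_{-\Delta}\rangle}{T_1|u_{-\Delta}|}.$$

**Corollary 2.2.** *If $m=1$ and $\theta_N\to\infty$, then*
$$\hat x=\begin{cases}-T_1U_1/|u_{-\Delta}|&\text{if }U_1>U_0^+,\\ T_0U_0/|u_\Delta|&\text{if }U_0>U_1^+,\\0&\text{if }U_0<0\text{ and }U_1<0.\end{cases}$$
*Moreover, $\lim_{K\to\infty}\limsup_N\big|P(-K\Lambda^2\le\hat k-k^*\le K)-\tfrac14\big|=0$.*

Thus $v_N(\hat\tau-\tau)\to0$ in probability if and only if $v_N=o(\theta_N)$. This contradicts [2, Theorem 2.1] and [3, Theorem 1.1], which allow every $v_N=o(\theta_N^2)$. The constant in [2, Lemma 4.1] depends on mixture weights, and these may tend to zero where that lemma is applied.

### 2.3 Change instants at and above the threshold

Let $m=1$. Let $B_0,B_1$ be independent Brownian motions in the range of $\Pi$, with covariances $\Pi\Gamma_0\Pi$ and $\Pi\Gamma_1\Pi$. Put $z=B_1(T_1)/T_1$ and $u=u_{-\Delta}$. On $[\varepsilon,1-\varepsilon]$ define
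$$g_\theta(t)=\begin{cases}\dfrac{|B_0(t)|^2}{t^2}+\Big|z+\dfrac{\theta(\tau-t)}{T_1}u\Big|^2,&t\le\tau,\\[3mm] \dfrac{|B_1(t-\tau)+\theta\tau u|^2}{(t-\tau)^2}+\dfrac{|B_1(T_1)-B_1(t-\tau)|^2}{(1-t)^2},&t>\tau.\end{cases}$$

**Theorem 2.3.** *Suppose $\theta_N\to\theta<\infty$.*

1. *If $\theta>0$, then $\hat\tau$ is inconsistent for every $\ell\ge3$.*
2. *If $\theta=0$ and $\ell=4$, then $\hat\tau\to\tau$ in probability.*
3. *If $\theta=0$ and $\ell\ge5$, then $\hat\tau$ converges in law to the almost surely unique minimizer of $g_0$. This law has no atom.*
4. *If $\theta=0$, $\ell=3$ and $\Lambda=O(n^\gamma)$ with $\gamma<1$, then $\hat\tau$ is inconsistent. If $\gamma<5/6$, its law converges to*
$$\frac{\mathbf 1_{(\varepsilon,\tau)}(t)\,dt}{2\pi\sqrt{t(\tau-t)}}+\Big(\frac12+\frac1\pi\arcsin\sqrt{\varepsilon/\tau}\Big)\delta_\tau .$$

We do not determine the rate in case 2, nor the behaviour for $\ell=3$ outside the stated ranges.

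### 2.4 Estimation of the exponents

Let $\mathbf b$ be the vector of least squares slope weights, and let $\hat\alpha_j$ be the slope on the $j$th estimated segment.

**Corollary 2.4.** *Under all the conditions of Theorem 2.1, $\sqrt n(\hat\alpha_j-\alpha_j)$ converges in law to $\langle\mathbf b,Z_j(\hat x)\rangle$.*

*For $m=1$, the limit for $\hat\alpha_1$ has negative mean. Deleting $n/v_N$ blocks at each end of the segment leaves this limit unchanged if $v_N\gg\theta_N$. It gives the centred limit $\langle\mathbf b,Z_1(0)\rangle$ if $1\ll v_N\ll\theta_N$.*

The central limit theorem for the exponents in [2] therefore also needs a smaller $v_N$ than is allowed there.

### 2.5 A modified contrast

Define $\vartheta\in(0,1)$ by $r_2=r_1^\vartheta r_3^{1-\vartheta}$. Let $w$ be the unit vector in the direction of $(\vartheta,-1,1-\vartheta,0,\dots,0)$, so that $\Pi w=w$. Mixing exponents always bends the plot the same way, so the residual need not be squared. Let $\tilde k$ minimize, over the same partitions,
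$$\tilde G_N(k)=\sum_{j=0}^m\langle w,R(k_j,k_{j+1})\rangle .$$

**Theorem 2.5.** *If $\max_j\Lambda_j=o(\sqrt n)$, then $\tilde k_j/n-\tau_j=O_P(\Lambda_j^2/n)$ for every $j$.*

## 3 Applications

### 3.1 Piecewise long-memory processes

Here $\alpha_j=D_j\in(0,1)$ and $s=2$. Take $a\asymp N^{1/5+\kappa}$ with $0<\kappa<2/15$, as in [2]. Every jump $\Delta$ is then below the threshold. For one change, the exact rate of $\hat\tau$ is
$$N^{(2-\Delta)/5-\kappa(1/2+\Delta)}.$$
For small $\kappa$ this is slower than the announced $N^{2/5-3\kappa}$. The modified estimator attains the square of this rate. For small $\kappa$, that exceeds the rate $N^{2/5}$ approached in [1], although [1] covers a wider class of processes. By the remark ending Section 4, these conclusions do not require the changes to fall between blocks.

### 3.2 Piecewise fractional Brownian motion

The generalized spectral density is proportional to $\sum_k|\omega+2\pi k|^{-2H_j-1}$. Hence $\alpha_j=2H_j+1$, and we may take $s=1$. Let $a\asymp N^{1/3+\kappa}$ with $\kappa$ small, and put $A=\max_j|H_j-H_{j-1}|$.

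If $A<1/2$, the estimator is consistent with rate $N^{(1-2A)/3-\kappa(1/2+2A)}$. This covers cases such as $H=(0.1,0.45,0.9)$, whose total range exceeds $1/2$.

For one change with $A\ge1/2$, we have $\theta_N\to0$ and $\Lambda\asymp n^\gamma$, where $\gamma\to A<1$ as $\kappa\to0$. So **the estimator is consistent if and only if $\ell=4$**. The unsuccessful simulation in [2] has $A=0.8$ and $N=5000$, where the rule used in that paper gives seven scales. This is in line with the diffuse limit of Theorem 2.3.

## 4 Proofs

We begin with two lemmas. The constants $c,C>0$ may change from line to line. The standard properties of Brownian motion that we use are in [10].

**Lemma 4.1.** *We have $\langle w,u_\delta\rangle>0$ for $\delta\ne0$. If $\mu_0,\dots,\mu_m\ge0$ have maximum $\mu_{j_0}>0$, then*
$$\Big\langle w,\log\sum_j\mu_jr^{\alpha_j}\Big\rangle\ge c\,\phi,\qquad\text{where }\phi=\sum_{j:\,\alpha_j\ne\alpha_{j_0}}\frac{\mu_j}{\mu_{j_0}}$$
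*and $c$ does not depend on the $\mu_j$.*

*Proof.* For smooth $F$, $\langle w,F(\log r)\rangle$ is a positive constant times an average of $F''$ over $[\log r_1,\log r_3]$. This gives the first claim. For $F(x)=\log\sum_j\mu_je^{\alpha_jx}$, $F''$ is the variance of the $\alpha_j$ under probabilities $q_j\propto\mu_je^{\alpha_jx}$. It is at least $\sum_jq_jq_{j_0}(\alpha_j-\alpha_{j_0})^2\ge c\phi$. ∎

Write $\zeta(J)=\sum_{t\in J}\xi_t$. Within a zone $I_j$, fix a starting block and a direction, and let $\zeta_d$ be the sum over the first $d$ blocks.

**Lemma 4.2.** *The following hold for large $N$.*

(a) *For every $q\ge2$, $E\max_{d'\le d}|\zeta_{d'}|^q\le C_qd^{q/2}$.*

(b) *If $d_N\to\infty$, then $(\zeta_{\lfloor td_N\rfloor}/\sqrt{d_N})_{0\le t\le1}$ converges in law to a Brownian motion with positive definite covariance $\Gamma_j$.*

(c) *For $\rho\ge1$, $\sup_yP(|\Pi\zeta_d-y|\le\rho)\le C(\rho/\sqrt d)^{\ell-2}$.*

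(d) *For fixed $d$, $d\mathbf 1+\zeta_d$ converges in law to a vector $V$ of nonnegative quadratic forms in a standard Gaussian vector. The form $V_i$ has mean $d$ and rank $d\bar r/r_i$.*

*Proof.* The spectral estimates are of a standard kind (compare [11]). Drop the index $j$ and put
$$\psi_L(\omega)=L^{-1}\sum_p\psi(p/L)e^{-\mathrm i\omega p/L}=\sum_k\hat\psi(\omega+2\pi kL).$$
Both $\hat\psi$ and $\hat\psi''$ are $O(|\omega|^{-3})$, and both $\psi_L$ and $\hat\psi$ vanish to second order at $0$. Hence, for $|\omega|\le\pi L$,
$$|\psi_L-\hat\psi|\le CL^{-3}\min(\omega^2,1),\qquad|\psi_L|\le C\min(\omega^2,|\omega|^{-3}).$$
Since $Ee^2(L,b)=L^\alpha\int_{-\pi L}^{\pi L}|\psi_L(\omega)|^2|\omega|^{-\alpha}f(\omega/L)\,d\omega$, we get $E\xi_t=O(a^{-s})=o(n^{-1/2})$. So $E\zeta_d=o(\sqrt d)$.

The normalized coefficient $e(r_ia,r_iap)/(Mr_i^\alpha)^{1/2}$ is the Wiener integral of a function $\varphi_{i,N}(\omega)e^{-\mathrm ipr_i\omega}$. Here $|\varphi_{i,N}|\le C(1+|\omega|)^{-3}$, and $\varphi_{i,N}\to\varphi_i=c_i\hat\psi(r_i\omega)|\omega|^{-\alpha/2}$ pointwise. Grouped by blocks, these coefficients form a stationary vector sequence. Its spectral density, obtained by periodization, is uniformly bounded and converges. This proves (d), because a scalar stationary sequence with a nonzero spectral density has nonsingular covariance matrices.

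By Parseval's identity the covariances converge in $\ell^2$, so those of $(\xi_t)$ converge in $\ell^1$. Therefore $\operatorname{Var}(\zeta_d)/d\to\Gamma$ as $d,N\to\infty$.

For the limiting sequence, $\langle y,\zeta_d\rangle$ is a double Wiener integral with kernel $K(\omega,\omega')\sum_{0\le t<d}e^{-\mathrm it\bar r(\omega-\omega')}$. The function $K$ is continuous, and $K(\omega,\omega)=\sum_iy_i|\varphi_i(\omega)|^2$. Integrating the squared modulus over $|\omega-\omega'|\le1/(\bar rd)$ and using Fatou's lemma gives $y^\top\Gamma y\ge c\int K(\omega,\omega)^2d\omega$. The functions $|\hat\psi(r_i\cdot)|^2$ are linearly independent, since their Fourier transforms have supports of different diameters. So $\Gamma$ is positive definite.

Diagonalization gives $\langle y,\zeta_d-E\zeta_d\rangle=\sum_k\nu_k(\mathsf g_k^2-1)$, with at most $Cd$ independent standard Gaussian variables $\mathsf g_k$ and $|\nu_k|\le C|y|$. Hence $E|\zeta(J)|^q\le C_q|J|^{q/2}$ for all intervals $J$ in the zone. For $q>2$ such a bound extends to the maximum of the partial sums [9], which gives (a). The same diagonalization for linear combinations of increments, with Lindeberg's theorem and (a), gives (b).

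Finally, for $|y|\le1$ and large $d$,
$$|Ee^{\mathrm i\langle y,\zeta_d\rangle}|=\prod_k(1+4\nu_k^2)^{-1/4}\le e^{-cd|y|^2}.$$
Esseen's inequality [4] bounds the mass of any ball of radius $\rho$ in $\mathbb R^q$ by $C\rho^q$ times the integral over $|y|\le1/\rho$ of the modulus of the characteristic function. This gives (c), which is trivial for bounded $d$. ∎

Summing (a) over dyadic ranges gives, for $\beta>1/2$,
$$P(\exists d\ge D:|\zeta_d|\ge\eta d^\beta)\le C\eta^{-2}D^{1-2\beta}.\tag{1}$$
From (a) and (1), for all $\eta,\delta>0$ and with $J$ ranging over intervals,
$$\begin{gathered}\max_J|\zeta(J)|=O_P(\sqrt n),\qquad\max_d(|\zeta_d|-\eta d)=O_P(1),\\ \max_t|\xi_t|+\max_d|\zeta_d|^2/d=O_P(n^\delta).\end{gathered}\tag{2}$$

### Proof of Theorem 2.1

*Step 1: a uniform lower bound.* Let $I=(k,k']$ have length at least $\varepsilon n$. Put $\mu_j=M_j|I\cap I_j|$, and define $j_0$ and $\phi=\phi(I)\le m$ as in Lemma 4.1. Call $j$ *large* if $|I\cap I_j|\ge\varepsilon n/2$. Every zone met by $I$ is large or adjacent to a large one, so it satisfies $M_j/\mu_{j_0}\le C\max_i\Lambda_i/n=o(n^{-1/2})$.

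We bound the relative noise $\rho_j=M_j|\zeta(I\cap I_j)|/\mu_{j_0}$ using (2).

- If $j$ is large, then $\rho_j=O_P(n^{-1/2})$.
- If $j$ is not large and $\alpha_j\ne\alpha_{j_0}$, then $I\cap I_j$ is an end of $I_j$. Hence $\rho_j\le\eta\phi+o_P(n^{-1/2})$.
- If $j$ is not large and $\alpha_j=\alpha_{j_0}$, its large neighbour $j'$ contributes to $\phi$. Hence $\rho_j\le O_P(\max_i\Lambda_i/\sqrt n)\,\mu_{j'}/\mu_{j_0}\le o_P(1)\phi$.

For small $\eta$, Lemma 4.1 gives, uniformly in $I$,
$$\langle w,R(k,k')\rangle\ge c\,\phi(I)-O_P(n^{-1/2}).\tag{3}$$

*Step 2: tightness.* Since $G_N(\hat k)\le G_N(k^*)=O_P(1/n)$, every estimated segment $I$ has $\phi(I)=O_P(n^{-1/2})$. For $j=j_0\pm1$ this yields
$$|I\cap I_j|\le O_P(\sqrt n)\,M_{j_0}/M_j=o_P(n).\tag{4}$$
So each segment lies in its dominant zone, apart from $o_P(n)$ blocks. The $m+1$ segments cover the $m+1$ zones. With probability tending to one, the $j$th segment therefore has dominant zone $I_j$. Then (4) says that $x(\hat k)=O_P(1)$.

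*Step 3: expansion.* Let $|x(k)|\le K$. Each segment loses $o(n)$ blocks of its own zone, whose noise is $o_P(\sqrt n)$. It gains at most $K\sqrt n/\lambda$ blocks from a neighbour of relative strength $\lambda$. Their weighted noise is $O_P((\lambda\sqrt n)^{1/2})=o_P(\sqrt n)$. Hence, uniformly,
$$\sum_{k_j<t\le k_{j+1}}E_t=n_j'M_jr^{\alpha_j}\Big(\mathbf 1+\frac{Z_{j,N}(x(k))+o_P(1)}{\sqrt n}\Big).\tag{5}$$
Here $n_j'=|(k_j,k_{j+1}]\cap I_j|$, and a subscript $N$ means that $Y_j$ is replaced by $Y_{j,N}=\zeta(I_j)/\sqrt n$.

Thus $nG_N(k)=Q_N(x(k))+o_P(1)$. The possible values of $x(k)$ form a grid whose mesh tends to zero. So in every joint limit point of $(Y_N,x(\hat k))$, the second component minimizes $Q$.

*Step 4: uniqueness.* Write $Q(x)=|S+\Phi(x)|^2$, where $S=(\Pi Y_j/T_j)_j$ has a positive density. The map $\Phi$ is continuous, and pairing with $w$ shows that $|\Phi(x)|\ge c|x|$.

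It is also injective. This is clear for $m=1$. Otherwise it follows from the linear independence of $u_\delta,u_{\delta'}$ for distinct nonzero $\delta,\delta'$ and $\ell\ge4$. Indeed, a nontrivial combination of $1,x,e^{\delta x},e^{\delta'x}$ has at most three real zeros.

So $\Phi$ is a homeomorphism onto a closed set. Almost every point has a unique nearest point in a closed set, so $\hat x$ is unique. If $-S$ is close to $\Phi(x)$, then $\hat x$ is close to $x$, which proves the last claim. ∎

### Proof of Theorem 2.5

We have $\tilde G_N(\tilde k)\le\tilde G_N(k^*)=O_P(n^{-1/2})$. So (3) and Step 2 give $x(\tilde k)=O_P(1)$.

Take a partition with $|x(k)|\le K$ and $k_j=k_j^*+d$, $d>0$. The case $k_j<k_j^*$ is symmetric. Compare it with the partition in which only $k_j$ is reset to $k_j^*$. Put $J=(k_j^*,k_j]$ and $\lambda=\lambda_j$. By (5), transferring $J$ changes $n$ times the residuals of segments $j-1$ and $j$ by, respectively,
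$$\lambda d\big(u_{\alpha_j-\alpha_{j-1}}/T_{j-1}+o_P(1)\big)+O(\lambda|\zeta(J)|)\quad\text{and}\quad O_P(d/\sqrt n)+O(|\zeta(J)|).\tag{6}$$
The second expression uses $\Pi\mathbf 1=0$. The $O$ terms have deterministic constants on an event of probability tending to one.

Since $n^{-1/2}=o(\lambda)$, the optimality of $\tilde k$ gives
$$0\ge c\lambda d-C(1+\lambda)|\zeta(J)|.\tag{7}$$
Thus $|\zeta(J)|\ge c\min(1,\lambda)d$. By (1) with $\beta=1$, $d=O_P(\max(1,\lambda^{-2}))$. ∎

### Proofs of Corollaries 2.2 and 2.4

For $m=1$, the minimum of $Q-Q(0)$ is $-(U_0^+)^2$ on $x\ge0$ and $-(U_1^+)^2$ on $x\le0$. This gives the formula for $\hat x$. The event $-K\Lambda^2\le\hat k-k^*\le K$ forces $|x(\hat k)|\le K/\theta_N$, so its limiting probability is at most $P(\hat x=0)=1/4$.

Conversely, suppose that $U_{0,N},U_{1,N}\le-\eta$ and $|Y_N|\le1/\eta$. The limiting probability of this event tends to $1/4$ as $\eta\to0$. On it, $Q_N(x)-Q_N(0)\ge c\eta|x|$, so $x(\hat k)=o_P(1)$. The residuals at both $\hat k$ and $k^*$ are then $(\Pi Y_{j,N}+o_P(1))/(T_j\sqrt n)$. Insert (6) in the identity $|R'|^2-|R|^2=\langle R'+R,R'-R\rangle$. This gives (7) and its mirror image, with constants depending on $\eta$. Corollary 2.2 follows.

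Corollary 2.4 follows from (5), because $\langle\mathbf b,r^{-\Delta}\rangle<0$ and $E\hat x^->0$. Deleting $n/v_N$ blocks replaces $x^-$ by $(x^--\theta_N/v_N)^+$, up to rounding, and changes the normalized noise by $o_P(1)$. ∎

### Cuts just after the change

Let $m=1$, and let $\zeta_d$ start at block $k^*+1$. Put $h=k^*/\Lambda\sim\tau\theta_N\sqrt n$. Then
$$R_d:=R(0,k^*+d)=\Pi\log\big(hr^{-\Delta}+d\mathbf 1+\zeta_d+e_N\big),\tag{8}$$
where $e_N=r^{-\Delta}\zeta(I_0)/\Lambda=O_P(\theta_N)$.

Suppose $\theta_N\to0$. Given $\eta\in(0,1)$, take $d_0$ large. By (1), with probability close to one, $|e_N|\le1$ and $|\zeta_d|\le d^{0.55}$ for all $d\ge d_0$. On this event, Taylor's formula gives, for all $d\ge\max(d_0,\eta h^2)$,
$$|dR_d-hu-\Pi\zeta_d|\le C\big(\eta^{-1}+|\zeta_d|^2/d\big)\le2Cd^{0.1}.\tag{9}$$

**Lemma 4.3.** *Suppose $\theta_N\to0$, and fix $K$. Let $\mathcal E(D)$ be the event that $\sqrt n|R_d|\le K$ for some $1\le d\le D$.*

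(a) *For all $d_0$ and $\eta\in(0,1)$, $\limsup_NP\big(\mathcal E(\max(d_0,\eta h^2))\big)\le C\eta$.*

(b) *If $\ell\ge5$, then $\lim_{\delta\to0}\limsup_NP(\mathcal E(\delta n))=0$.*

*Proof.* (a) We first show that $\sqrt n|R_d|\to\infty$ in probability for fixed $d$. Passing to a subsequence, assume $h\to h_\infty\in[0,\infty]$.

If $h_\infty=\infty$, then $hR_d$ converges in law to $\Pi(r^\Delta V)$. This polynomial in Gaussian variables has mean $du_\Delta\ne0$, so it is almost surely nonzero. The claim follows from $h=o(\sqrt n)$.

If $h_\infty<\infty$, it suffices to show that $\langle w,\log\mathsf P\rangle\ne0$ almost everywhere, where $\mathsf P=h_\infty r^{-\Delta}+V$. Otherwise its gradient, a rational function, vanishes on a set of positive measure, hence identically. On any line through a fixed point where $\mathsf P>0$, we then have
$$\mathsf P_2'/\mathsf P_2=\vartheta\,\mathsf P_1'/\mathsf P_1+(1-\vartheta)\,\mathsf P_3'/\mathsf P_3 .$$
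The multiplicities of any complex root satisfy $m_2=\vartheta m_1+(1-\vartheta)m_3$. For nonnegative polynomials of degree at most two, they lie in $\{0,2\}$ at real points and in $\{0,1\}$ elsewhere. So $m_1=m_3$, and $\mathsf P_1/\mathsf P_3$ is constant. This is impossible, because $V_1$ and $V_3$ have different ranks.

It remains to consider $d_1\le d\le\eta h^2$, with $d_1$ arbitrarily large. Fix a small $c_1$. By Lemma 4.2(a) and (1), the bound $|\zeta_d|+|e_N|\le c_1\min(h,d)$ holds throughout this range with probability at least $1-C(\eta+1/d_1)-o(1)$. Then Lemma 4.1 and (8) give
$$\langle w,R_d\rangle\ge c\min(d/h,h/d)\ge c/h\gg n^{-1/2}.$$

(b) By (a), we may restrict attention to the range and the event of (9). Consider a dyadic range $D\le d<2D$. There, $\sqrt n|R_d|\le K$ implies
$$|hu+\Pi\zeta_d|\le\rho:=C(D^{0.1}+KD/\sqrt n).$$
Put $\sigma=\rho/\sqrt D$, which is at most $1$ for large $d_0$ and small $\delta$. Split the range into at most $2\sigma^{-2}$ stretches of length at most $2\rho^2$.

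If the last inequality holds somewhere in a stretch, there are two possibilities. Either $|hu+\Pi\zeta_d|\le2\rho\sigma^{-0.1}$ at its first point, or $\zeta$ moves by more than $\rho\sigma^{-0.1}$ within it. The first has probability at most $C\sigma^{2.7}$ by Lemma 4.2(c), since $\ell-2\ge3$. The second obeys the same bound by Lemma 4.2(a) with $q=27$.

Each dyadic range thus contributes at most $C\sigma^{0.7}$. The sum over $d_0/2\le D\le\delta n$ is at most $C(d_0^{-0.28}+(K^2\delta)^{0.35})$. Let $\delta\to0$, then $d_0\to\infty$, then $\eta\to0$. ∎

### Proof of Theorem 2.3

By Skorokhod's representation, we may assume that the rescaled partial sums of both zones converge almost surely. Expand the logarithms. Then $nG_N(k)$ is approximated by the corresponding branch of $g_\theta(k/n)$, uniformly over admissible $k\le k^*$ and $k\ge k^*+\delta n$, for every $\delta>0$. The term $n|R(k,n)|^2$ converges uniformly over all admissible $k$. Its limit is continuous and equals $|z|^2$ at $\tau$.

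We shall use the Cauchy–Schwarz inequality in the form
$$|y_0|^2+|y_1|^2\ge\frac{|py_0+(1-p)y_1|^2}{p^2+(1-p)^2}.\tag{10}$$

*Case 1.* Fix $t\in(\varepsilon,\tau)$. With positive probability, $B_0(t)$ is near $0$ and $z$ is near $-\theta(\tau-t)u/T_1\ne0$, so that $g_\theta(t)<|z|^2$. The cut at $t$ then beats every cut sufficiently close to $\tau$.

*Case 2.* Planar Brownian motion does not return to $0$, so $g_0>|z|^2$ on $[\varepsilon,\tau]$. For $t>\tau$, apply (10) with $p=(t-\tau)/T_1$. The numerator is $|z|^2>0$, so again $g_0(t)>|z|^2$.

By time inversion, $B_1(v)/v$ is a Brownian motion evaluated at time $1/v$. Planar recurrence gives $\liminf_{v\downarrow0}|B_1(v)|/v=0$, and so $\liminf_{t\downarrow\tau}g_0(t)=|z|^2$. For every small $\delta$, some point of $(\tau,\tau+\delta)$ therefore beats the minimum of $g_0$ outside that interval. Hence $P(k^*<\hat k<k^*+\delta n)\to1$.

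*Case 3.* Transience now gives $g_0(t)\to\infty$ as $t\downarrow\tau$, so $g_0$ attains its minimum. Since $nG_N(\hat k)=O_P(1)$, Lemma 4.3(b) excludes $k^*<\hat k\le k^*+\delta n$ with probability close to one. Convergence in law follows once the minimizer is shown to be unique.

Let $c_t$ be the gradient of $g_0(t)$ with respect to $B_0(t)$ if $t\le\tau$, and with respect to $B_1(t-\tau)$ otherwise. It vanishes only if $B_0(t)=0$, or if, with $v=t-\tau$,
$$B_1(v)=\frac{v^2}{v^2+(T_1-v)^2}\,B_1(T_1).$$
Almost surely neither ever happens. For the second equation, condition on $B_1(T_1)$ and use the Cameron–Martin theorem and the polarity of points.

We use the link between uniqueness and differentiability of the minimum, as in [12]. View the two paths as indexed by $t$, and add $\eta\varphi$ to them, where $\varphi$ is smooth with compact support in $(0,\tau)$ or in $(\tau,1)$. The minimum of $g_0$ is locally Lipschitz in $\eta$. By Fubini and Cameron–Martin, it is almost surely differentiable at $\eta=0$, simultaneously for a countable family of bump functions $\varphi$.

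Suppose $t\ne t'$ were minimizers, with $t\ne\tau$. Choose $\varphi$ with $\varphi(t')=0$ and $\langle c_t,\varphi(t)\rangle\ne0$. The derivative would equal both $0$ and $\langle c_t,\varphi(t)\rangle$, a contradiction.

Finally, fix $t$. Along its branch, $g_0(t')-g_0(t)$ is the inner product of $c_t$ with a Brownian increment, up to $O(|t'-t|^{0.9})$. As $t'\to t$ from either side, these increments divided by $|t'-t|^{1/2}$ almost surely cluster at every point. So $t$ is almost surely not a minimizer.

*Case 4.* Identify residuals with real numbers through $w$, so that $u>0$. Put
$$z_N=\sqrt nR(k^*,n),\qquad F(k)=\frac{nG_N(k)-z_N^2}{\theta_N},\qquad\chi=\frac{2uz}{T_1}.$$
Let $\mathcal Z$ be the zero set of $B_0$ in $[\varepsilon,\tau]$.

For $k\le k^*$, we have $\sqrt nR(k,n)=z_N+\theta_N\big((\tau-k/n)u/T_1+o_P(1)\big)$ uniformly. Hence
$$F(k)=nR(0,k)^2/\theta_N+\chi(\tau-k/n)+o_P(1).\tag{11}$$
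The first term tends to infinity uniformly away from $\mathcal Z$. In every neighbourhood of a point of $\mathcal Z$, $B_0$ changes sign, and eventually so does $R(0,\cdot)$. By (2), consecutive values of $R(0,\cdot)$ differ by $O_P(n^{\delta-1})$ for every $\delta>0$. Since $\theta_N\ge cn^{-1/2}$, the first term of (11) is $o_P(1)$ at such a sign change.

For $k=k^*+d$, put $p=d/(n-k^*)$, $y_0=\sqrt nR_d$ and $y_1=\sqrt nR(k,n)$. By Lemma 4.3(a), the cuts with $d\le\eta h^2$ are not competitive, except with limiting probability at most $C\eta$. For the others, combine (9) with
$$(n-k)R(k,n)=\Pi\big(\zeta(I_1)-\zeta_d\big)+O_P(1).$$
The errors are $o_P(h)$, by (2) and $h\ge cn^{1-\gamma}$. We obtain, uniformly,
$$py_0+(1-p)y_1=z_N+\theta_N\big(\tau u/T_1+o_P(1)\big).\tag{12}$$
By (10), $F(k)\ge\chi\tau-o_P(1)$ for $k>k^*$. Also $F\to\infty$ uniformly on $d\ge\delta n$.

If $z>0$ and $\mathcal Z\ne\emptyset$, then $\chi(\tau-\max\mathcal Z)<\chi\tau$. So (11) gives $\hat\tau\to\max\mathcal Z<\tau$ in probability on this event. This proves inconsistency.

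Now let $\gamma<5/6$. Then $n\theta_N^3$ grows at least like a power of $n$. For small $\delta$, we can therefore choose $d_N$ with
$$\max\big(h^2,\;n^{1/2+\delta}\theta_N^{-1/2}\big)\ll d_N\ll n\theta_N .$$
By (9) and Lemma 4.2(b), $dR_d/\sqrt{d_N}$ converges to a Brownian motion on $\eta'd_N\le d\le d_N$. It changes sign there with a limiting probability that tends to one as $\eta'\to0$.

At a sign change, $|dR_d|=O_P(n^\delta)$ by (2) and (9). So $y_0^2=o_P(\theta_N)$ and $p=o(\theta_N)$. By (12), this cut has $F(k)=\chi\tau+o_P(1)$. If $z<0$ or $\mathcal Z=\emptyset$, it beats all cuts $k\le k^*$ by (11), and hence $\hat\tau\to\tau$.

The sign of $z$ is symmetric and independent of $B_0$. The last zero of $B_0$ before $\tau$ has density $1/(\pi\sqrt{t(\tau-t)})$. This gives the stated law. ∎

**Remark.** Suppose the pieces are stationary and a change falls inside a block. Attach that block to the stronger zone. A sum of at most $L$ consecutive observations of piece $j$ with bounded weights has variance $O(L^{1+\alpha_j})$, as one sees by splitting the spectral integral at $1/L$. So this block has $\xi_t=O_P(1)$, and all partial sums are altered by $O_P(1)$ only. Such terms do not affect (3), (5) or the conclusion drawn from (7). Theorems 2.1 and 2.5 and both corollaries therefore remain valid.
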